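# Optimization over relative rotations in $SO(d)$, $d\ge 3$, has an exact semidefinite relaxation only on forests

Claude

*Autonomous unpublished manuscript*

***Abstract*— Saunderson, Parrilo and Willsky gave exact semidefinite programs for two families of problems over rotation matrices: linear optimization over the relative rotations on a tree, and attitude estimation for a satellite spinning about a known axis. We show that neither the tree nor the known axis can be dispensed with. The results apply to semidefinite relaxations of every size whose feasible set does not depend on the cost.**

**For $d\ge3$, a graph admits a relaxation that is exact for all linear costs in its relative rotations if and only if it is a forest. We also rule out an exact relaxation for least-squares registration of three point clouds when $d\geq 3$, and for weighted chordal synchronization over $SO(3)$ on the complete graph with five or more vertices. Finally, we rule out an exact relaxation for jointly estimating the attitude and angular velocity of a torque-free rigid body. This holds for every inertia matrix, whenever there are at least three equally spaced sampling times and the angular velocity ranges over a compact set with nonempty interior.**

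## I. INTRODUCTION

Many estimation problems ask for the minimum of an affine function $f$ over a compact set $X$ of tuples of matrices from

$$SO(d)=\{R\in\mathbb{R}^{d\times d}: R^TR=I_d,\ \det R=1\}.$$

The set $X$ encodes the model and $f$ encodes the measurements. A *semidefinite relaxation* of $X$ is a set

$$S=\{z:\ L(z,w)\succeq0\text{ for some }w\}\supseteq X, \tag{1}$$

where $L$ is an affine map into the symmetric matrices of some size. Sets of this form are called *spectrahedral shadows*. We say that $S$ is *exact on* $f$ if $\inf_Sf=\min_Xf$. It is *exact* if this holds for every affine $f$, or equivalently if its closure is $\operatorname{conv}X$. Each level of the moment hierarchy [1] gives a relaxation of the form (1), whether written in matrix or quaternion variables. Formulations whose constraints are tailored to the individual cost are outside the scope of this paper.

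Using their descriptions of $\operatorname{conv}SO(d)$ [2], Saunderson, Parrilo and Willsky [3] found exact relaxations in two settings. We ask whether larger or differently designed relaxations could go further.

### A. Optimization over relative rotations

Given a graph $G=(V,E)$, with its edges oriented arbitrarily, consider

$$\min_{R_i\in SO(d)}\ \sum_{(i,j)\in E}\langle A_{ij},R_i^TR_j\rangle. \tag{2}$$

The $SO(d)$-based relaxation of [3] is exact when $G$ is a forest. There is some reason to hope for more. Eriksson et al. [4] proved that the standard relaxation solves unweighted chordal synchronization over $SO(3)$ on every cycle, at every noise level. For anisotropic costs, Olsson et al. [5] found the $SO(3)$-based relaxation to be exact on all the data sets they tested. Negative results such as those of Brynte et al. [6] concern particular relaxations, and leave open whether a stronger one always succeeds.

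Our first main result, Theorem 1, is the converse of the theorem of [3] for all relaxations at once. If $d\ge3$ and $G$ contains a cycle, then (2) has no exact semidefinite relaxation. We draw consequences for point cloud registration and weighted chordal synchronization in Section IV-C.

### B. Joint attitude and angular velocity estimation

Psiaki [7] posed two generalizations of Wahba's problem to a spinning satellite. In the first, the spin axis is known, and an exact relaxation is given in [3], [8]. In the second, the satellite is a torque-free rigid body and the whole initial angular velocity is unknown.

Our second main result, Theorem 3, is that the second problem has no exact relaxation, whatever the inertia matrix. We assume at least three equally spaced sampling times and a compact set of allowed angular velocities with nonempty interior. The number three cannot be lowered.

### C. Obstructions to semidefinite representation

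Scheiderer [9] gave the first convex semialgebraic sets that are not spectrahedral shadows. Further examples include sets of separable states [10] and copositive cones [11]. We follow Scheiderer's principle: a relaxation yields sum-of-squares certificates that are smooth at a generic point, and magnifying them at that point yields polynomial certificates.

The difficulty here is the shortage of costs. For a triangle with $d=3$, the affine functions form a space of dimension $28$ on a manifold of dimension six. This is only the dimension of the space of quadratic polynomials in six variables, which gives no obstruction. The convex hull is a projection of a set of real separable states, but non-representability does not pass to projections.

We therefore take two limits in succession. The first holds one rotation almost fixed with an anisotropic penalty. Eliminating that rotation produces quartic functions of a second one. The second limit extracts from these a positive quartic that is not a sum of squares.

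### D. Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $|\cdot|$ for the Euclidean norm. For $x\in\mathbb{R}^3$, $[x]_\times$ is the matrix of $y\mapsto x\times y$. Standard basis vectors are denoted $e_k$. Throughout,

$$U=\operatorname{diag}(4,1,1).$$

Basic facts about semialgebraic sets can be found in [12]. Affine slices and linear images of spectrahedral shadows are again spectrahedral shadows.

### E. Outline

Section II collects background. Section III proves an obstruction for triples of rotations in which the third depends on the first two. Section IV applies it to relative rotations, and Section V treats attitude estimation. Two proofs are deferred to the appendix.

## II. QUATERNIONS AND SEMIDEFINITE RELAXATIONS

Let $\mathcal{Q}\subset\mathbb{R}^4$ be the unit quaternions and $R:\mathcal{Q}\to SO(3)$ the usual two-to-one homomorphism. The affine functions of $R(p)$ correspond bijectively to the quadratic forms in $p\in\mathcal{Q}$, and we identify the two. In particular,

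$$\|R(q)-R(p)\|_F^2=6-2\langle R(q),R(p)\rangle=8-8(q^Tp)^2. \tag{3}$$

The following lemma is a version of results of Gouveia, Parrilo and Thomas [13] and Scheiderer [9, Section 3]; see also [10].

*Lemma 1:* Let $S$ be a spectrahedral shadow, $\mathcal{O}\subseteq\mathcal{Q}^2$ a nonempty open semialgebraic set, and $\iota:\mathcal{O}\to S$ a semialgebraic map. Then there are a nonempty open set $\mathcal{O}'\subseteq\mathcal{O}$, a finite-dimensional space $\mathcal{V}$ of smooth functions on $\mathcal{O}'$, and an integer $m$ with the following property. For every affine $f$ that is nonnegative on $S$, there is $h\in\mathcal{V}^m$ with $f\circ\iota=|h|^2$ on $\mathcal{O}'$.

*Proof:* See the appendix. ■

The next lemma transfers a failure of exactness from a face to the whole problem.

*Lemma 2:* Let $S$ be a relaxation of a compact set $X$. Let $\pi$ and $f$ be affine, with $\pi\ge0$ on $X$ and $f\ge0$ on $X\cap\{\pi=0\}$. Suppose some $z\in S$ has $\pi(z)=0$ and $f(z)<0$. Then $S$ is not exact on $f+\lambda\pi$ for all large $\lambda$.

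*Proof:* On the compact set $X\cap\{f\le f(z)/2\}$, the function $\pi$ is bounded away from zero. Hence $f+\lambda\pi>f(z)/2$ on $X$ for large $\lambda$, whereas its value at $z$ is $f(z)$. ■

The costs on which a relaxation fails to be exact form an open set, because the inequality $f(z)<\min_Xf$ survives small changes in $f$.

## III. AN OBSTRUCTION FOR THREE ROTATIONS

In this section $H:\mathcal{Q}\to O(4)$ is a smooth semialgebraic map with $H(-p)=\pm H(p)$. We study the triples

$$\iota_H(p,u)=\big(R(p),\,R(u),\,R(H(p)u)\big),\qquad p,u\in\mathcal{Q}.$$

### A. A quartic form

For $t_0\in\mathbb{R}$ and $t\in\mathbb{R}^3$, define

$$\begin{aligned}P(t_0,t)={}&\big(\tfrac12t_0^2+2t_1^2+t_2^2-t_3^2\big)^2+\big(t_1t_2-\tfrac12t_0t_3\big)^2\\&+9(t_1t_3-2t_0t_2)^2+4(t_2t_3-2t_0t_1)^2.\end{aligned}$$

Expanding, and writing $\mu(t)=18t_1^2+37t_2^2-\frac34t_3^2$, gives

$$P(t_0,t)=|t|^2\,t^TUt-53\,t_0t_1t_2t_3+t_0^2\mu(t)+\tfrac14t_0^4. \tag{4}$$

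This form is modeled on the quartic of Choi and Lam [14]. The eight-point functional in the next proof is of the kind studied by Blekherman [15], following Hilbert.

*Lemma 3:* The form $P$ is positive on $\mathbb{R}^4\setminus\{0\}$. For every $\varepsilon>0$, the polynomial $P(1,t)-\varepsilon$ is not a sum of squares of polynomials of degree at most two.

*Proof:* Up to scaling, the last three squares in $P$ have eight common zeros. These are $e_0,e_1,e_2,e_3$ and the four points

$$z_\sigma=(1,\sigma_1,\sigma_2,2\sigma_1\sigma_2),\qquad\sigma\in\{\pm1\}^2.$$

The first square takes the values $\frac14,4,1,1$ at $e_0,\dots,e_3$, and $\frac14$ at each $z_\sigma$. This proves positivity.

For a quartic form $F$, put

$$\Lambda(F)=\tfrac14\sum_\sigma F(z_\sigma)+F(e_0)+\tfrac14F(e_1)+\tfrac12F(e_2)-2F(e_3).$$

The values above give $\Lambda(P)=0$, and so $\Lambda(P-\varepsilon t_0^4)=-2\varepsilon<0$. It remains to show that $\Lambda(q^2)\ge0$ for every quadratic form $q$.

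Let $q_k=q(e_k)$. The average of $q$ over the $z_\sigma$ is $\bar q=q_0+q_1+q_2+4q_3$. By the Cauchy–Schwarz inequality,

$$16q_3^2=(\bar q-q_0-q_1-q_2)^2\le8\big(\bar q^2+q_0^2+\tfrac14q_1^2+\tfrac12q_2^2\big).$$

Since $\bar q^2\le\frac14\sum_\sigma q(z_\sigma)^2$, this gives $\Lambda(q^2)\ge0$. ■

### B. A family of valid inequalities

We call $(p_0,u_0)\in\mathcal{Q}^2$ *admissible* if there are a basis $p_1,p_2,p_3$ of $p_0^\perp$, an orthonormal basis $u_1,u_2,u_3$ of $u_0^\perp$, and a symmetric $3\times3$ matrix $D$ satisfying two conditions.

1) In the basis $u_0,\dots,u_3$, for all $x\in\mathbb{R}^3$,

$$H(p_0)^T\,dH_{p_0}\Big(\sum_kx_kp_k\Big)=\begin{bmatrix}0&-x^T\\x&K(x)\end{bmatrix}, \tag{5}$$

where $K(x)$ is a $3\times3$ matrix depending linearly on $x$.

2) For all $y\in\mathbb{R}^3$,

$$2(Dy)^TK(Uy)\,y=53\,y_1y_2y_3. \tag{6}$$

Fix an admissible point and such data. Write $u=(s,y)$ for $su_0+\sum_ky_ku_k$, and introduce the charts

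$$p(x)=\frac{p_0+\sum_kx_kp_k}{|p_0+\sum_kx_kp_k|},\qquad u(y)=\frac{(1,y)}{\sqrt{1+|y|^2}}.$$

For $\delta\ge0$, define the quadratic forms

$$\begin{aligned}a_\delta(s,y)&=y^T(I+\delta D)U(I+\delta D)y+\delta^2\mu(y)+\tfrac14\delta^4s^2,\\ b\big(sp_0+\textstyle\sum_kx_kp_k\big)&=x^TU^{-1}x,\\ c_\delta(s,y)&=-s^2+\delta\,y^TDy.\end{aligned}$$

Define a vector $\ell_\delta$ of three quadratic forms by requiring, for all $x\in\mathbb{R}^3$,

$$x^T\ell_\delta(s,y)=s\,x^T(I+\delta D)y+\delta\,(Dy)^TK(x)y. \tag{7}$$

By (5), uniformly in $u\in\mathcal{Q}$,

$$c_\delta\big(H(p_0)^TH(p(x))u\big)-c_\delta(u)=2x^T\ell_\delta(u)+O(|x|^2). \tag{8}$$

Finally, for $u\in\mathcal{Q}$, let

$$\varphi_\delta(u)=a_\delta(u)-\ell_\delta(u)^TU\ell_\delta(u).$$

*Lemma 4:* As $(\delta,y)\to0$,

$$\varphi_\delta(u(y))=P(\delta,y)+O(|(\delta,y)|^5). \tag{9}$$

Moreover, there are $\varepsilon,\delta_0>0$ such that $\varphi_\delta\ge2\varepsilon\delta^4$ on $\mathcal{Q}$ whenever $0<\delta<\delta_0$.

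*Proof:* Put $z=(I+\delta D)y$. By (7), $\ell_\delta(1,y)=z+\delta\kappa(y)$, where $\kappa$ is the quadratic map with $x^T\kappa(y)=(Dy)^TK(x)y$. Therefore

$$\begin{aligned}(1+|y|^2)^2\varphi_\delta(u(y))={}&|y|^2z^TUz-2\delta(Uz)^T\kappa(y)-\delta^2\kappa(y)^TU\kappa(y)\\&+(1+|y|^2)\big(\delta^2\mu(y)+\tfrac14\delta^4\big).\end{aligned}$$

The right side is a polynomial in $(\delta,y)$ with no terms of degree less than four. By (6) and (4), its part of degree four is $P(\delta,y)$. This proves (9).

By Lemma 3 and (9), there is $c>0$ such that $\varphi_\delta(\pm u(y))\ge c|(\delta,y)|^4\ge c\delta^4$ for all $(\delta,y)$ near zero. This gives the bound on a fixed neighborhood of $\pm u_0$.

On $\mathcal{Q}$ we have $\varphi_0(s,y)=(1-s^2)\,y^TUy$, which vanishes only at $\pm u_0$. By compactness, $\varphi_\delta$ is bounded below by a positive constant outside that neighborhood, uniformly for small $\delta$. ■

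With $\varepsilon$ as in Lemma 4 and $\eta>0$, define

$$\begin{aligned}f_{\delta,\eta}(p,u)={}&b(p)+\eta\big[c_\delta(H(p_0)^TH(p)u)-c_\delta(u)\big]\\&+\eta^2\big[a_\delta(u)-\varepsilon\delta^4\big].\end{aligned} \tag{10}$$

Up to a constant, this is a sum of quadratic forms in $p$, in $u$, and in $H(p)u$. We can thus regard it as an affine function on $(\mathbb{R}^{3\times3})^3$ evaluated at $\iota_H(p,u)$.

*Lemma 5:* For each $\delta\in(0,\delta_0)$, the function $f_{\delta,\eta}$ is nonnegative on $\mathcal{Q}^2$ for all sufficiently small $\eta>0$.

*Proof:* By (8), uniformly in $u$,

$$\begin{aligned}f_{\delta,\eta}(p(x),u)={}&\big|U^{-1/2}x+\eta U^{1/2}\ell_\delta(u)\big|^2\\&+\eta^2\big(\varphi_\delta(u)-\varepsilon\delta^4\big)+O(|(x,\eta)|^3).\end{aligned} \tag{11}$$

By Lemma 4 and compactness, the quadratic form in $(x,\eta)$ on the right is positive definite, uniformly in $u$. Also, $f_{\delta,\eta}$ is even in $p$. So for small $\eta$ it is nonnegative whenever $p$ lies in a certain neighborhood of $\pm p_0$ that does not depend on $\eta$. Outside that neighborhood $b(p)$ is bounded away from zero, and the other terms of (10) are $O(\eta)$. ■

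### C. No relaxation satisfies all of these inequalities

*Proposition 1:* Let $\mathcal{O}\subseteq\mathcal{Q}^2$ be a nonempty open set of admissible points, with data satisfying (5) and (6) chosen at each point. Let $S$ be a spectrahedral shadow containing $\iota_H(\mathcal{O})$. Then one of the associated functions (10) is nonnegative on all of $\iota_H(\mathcal{Q}^2)$ and negative at some point of $S$.

*Proof:* Shrink $\mathcal{O}$ to a semialgebraic open set and apply Lemma 1. Fix $(p_0,u_0)\in\mathcal{O}'$. Using the charts $p(x)$ and $u(y)$, regard $\mathcal{V}$ as a space of smooth functions of $(x,y)$ on a product of small closed balls about the origin.

We repeatedly use the following fact. A pointwise bounded family in a finite-dimensional space of functions is bounded in every norm on that space. In particular, its derivatives are bounded and it has convergent subsequences.

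Suppose the conclusion fails.

*The limit $\eta\to0$.* Fix $\delta\in(0,\delta_0)$. For small $\eta$, Lemma 5 and our supposition show that $f_{\delta,\eta}\ge0$ on $S$. Hence

$$f_{\delta,\eta}(p(x),u(y))=|h_\eta(x,y)|^2,\qquad h_\eta\in\mathcal{V}^m.$$

The left side stays bounded as $\eta\to0$, so the family $h_\eta$ is bounded. For each fixed $x\in\mathbb{R}^3$, Taylor's theorem then gives

$$\eta^{-1}h_\eta(\eta x,y)=\eta^{-1}h_\eta(0,y)+\sum_kx_k\,\partial_{x_k}h_\eta(0,y)+O(\eta).$$

Let $\mathcal{V}_1$ be the span of the functions $h(0,\cdot)$ and $\partial_{x_k}h(0,\cdot)$ for $h\in\mathcal{V}$. The family $\eta^{-1}h_\eta(0,\cdot)$ lies in $\mathcal{V}_1^m$, and it is pointwise bounded by (11). Pass to a subsequence along which all four coefficients in the expansion converge. By (11), the limits $h^0,\dots,h^3\in\mathcal{V}_1^m$ satisfy

$$\big|U^{-1/2}x+U^{1/2}\ell_\delta(u(y))\big|^2+\varphi_\delta(u(y))-\varepsilon\delta^4=\Big|h^0(y)+\sum_kx_kh^k(y)\Big|^2$$

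for every $x\in\mathbb{R}^3$. Substituting $x=-U\ell_\delta(u(y))$ gives

$$\varphi_\delta(u(y))-\varepsilon\delta^4=|g_\delta(y)|^2,\qquad g_\delta\in\mathcal{V}_2^m. \tag{12}$$

Here $\mathcal{V}_2$ is spanned by $\mathcal{V}_1$ and its products with quadratic forms in $u(y)$. This space is finite-dimensional and does not depend on $\delta$.

*The limit $\delta\to0$.* By (12), the family $g_\delta$ is bounded. So for each fixed $t\in\mathbb{R}^3$, Taylor's theorem gives

$$\delta^{-2}g_\delta(\delta t)=q_\delta(t)+O(\delta),$$

where $q_\delta$ is a vector of polynomials of degree at most two. By (9) and (12), the squared norm of the left side tends to $P(1,t)-\varepsilon$. Thus the $q_\delta$ are pointwise bounded as $\delta\to0$. A subsequence converges to a vector $q$ of polynomials of degree at most two with $|q(t)|^2=P(1,t)-\varepsilon$. This contradicts Lemma 3. ■

## IV. OPTIMIZATION OVER RELATIVE ROTATIONS

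Problem (2) is linear optimization over

$$\mathcal{R}_{G,d}=\{(R_i^TR_j)_{(i,j)\in E}:\ R_i\in SO(d)\text{ for }i\in V\}.$$

We write $(M_{ij})$ for a point of the ambient space, with the convention $M_{ji}=M_{ij}^T$.

### A. The triangle

For the triangle with $d=3$, this set is

$$\mathcal{T}=\{(A,B,AB):A,B\in SO(3)\}.$$

*Proposition 2:* For every semidefinite relaxation $S$ of $\mathcal{T}$, there is an affine function $f$ that is nonnegative on $\mathcal{T}$ and negative at some point of $S$. It can be chosen so that, at $(R(p),R(u),R(v))$, it equals

$$C-\sum_{k=1}^2\alpha_k(\hat p_k^Tp)^2-\sum_{k=1}^3\beta_k(\hat u_k^Tu)^2-\sum_{k=1}^2\gamma_k(\hat v_k^Tv)^2, \tag{13}$$

where $C\in\mathbb{R}$, $\alpha_k,\beta_k,\gamma_k\ge0$ and $\hat p_k,\hat u_k,\hat v_k\in\mathcal{Q}$.

*Proof:* We have $\mathcal{T}=\iota_H(\mathcal{Q}^2)$ for the quaternion product $H(p)u=pu$. We check that every $(p_0,u_0)$ is admissible.

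Let $n_1,n_2,n_3$ be the imaginary units, and put $p_k=p_0n_k$ and $u_k=n_ku_0$. The left side of (5) is then left multiplication by the imaginary quaternion $x$. Since

$$x\,(s+y)\,u_0=(-x^Ty+sx+x\times y)\,u_0,$$

condition (5) holds with $K(x)=[x]_\times$. Moreover $Uy\times y=3y_1(0,-y_3,y_2)$, so (6) holds with $D=-\frac{53}{6}e_2e_2^T$. Proposition 1 now supplies $f$ of the form (10).

For these data, on unit quaternions,

$$\begin{aligned}b(p)&=1-(p_0^Tp)^2-\tfrac34(p_1^Tp)^2,\\ c_\delta(H(p_0)^Tv)&=-\big((p_0u_0)^Tv\big)^2-\tfrac{53}{6}\delta\,\big((p_0u_2)^Tv\big)^2.\end{aligned}$$

The remaining nonconstant part of (10) is a quadratic form in $u$. On $\mathcal{Q}$, any quadratic form equals its largest eigenvalue minus a nonnegative combination of three squares of linear forms. This gives (13). ■

### B. General graphs

*Theorem 1:* Let $d\ge3$ and let $G$ be a finite simple graph. The following are equivalent.

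1) $G$ is a forest.
2) The $SO(d)$-based relaxation of [3] is exact on every instance of (2).
3) $\mathcal{R}_{G,d}$ has an exact semidefinite relaxation.

If $G$ has a cycle, then $\operatorname{conv}\mathcal{R}_{G,d}$ is not a spectrahedral shadow, and every relaxation fails on a nonempty open set of costs.

*Proof:* That 1) implies 2) is [3, Theorem 4] and the remark following it. Clearly 2) implies 3).

Suppose that $G$ contains a cycle $1,2,\dots,r$, and let $S$ be any relaxation. Put

$$\pi=\sum_{j=3}^{r-1}(d-\operatorname{tr}M_{j,j+1})+\sum_{k=4}^d\big(2-(M_{12})_{kk}-(M_{23})_{kk}\big).$$

On $\mathcal{R}_{G,d}$ we have $\pi\ge0$. Equality holds precisely when $R_3=\dots=R_r$ and both $M_{12}$ and $M_{23}$ have the form $\operatorname{diag}(A,I_{d-3})$ with $A\in SO(3)$.

Let $\rho$ extract the upper left $3\times3$ blocks of $M_{12}$, $M_{23}$ and $M_{1r}$. Then $\rho(\mathcal{R}_{G,d}\cap\{\pi=0\})=\mathcal{T}$, so $\rho(S\cap\{\pi=0\})$ is a relaxation of $\mathcal{T}$. Let $f$ be the function that Proposition 2 provides for it. By Lemma 2, $S$ is not exact on $f\circ\rho+\lambda\pi$ for large $\lambda$. This shows that 3) implies 1), and it also gives the final assertions. ■

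The hypothesis $d\ge3$ is needed. For a triangle with $d=2$, the feasible set of the $SO(2)$-based relaxation is the set of $3\times3$ complex correlation matrices. All its extreme points have rank one [16], so that relaxation is exact.

### C. Registration and synchronization

We next consider two ordinary least-squares problems.

*Corollary 1:* Let $d\ge3$. No relaxation of the relative rotations on a triangle is exact on all instances of the registration problem

$$\min_{R_1,R_2,R_3\in SO(d)}\ \sum_{i<j}\|R_iY_i-R_jY_j\|_F^2,\qquad Y_i\in\mathbb{R}^{d\times3d}.$$

*Proof:* Up to a constant, the cost is $-2\sum_{i<j}\langle Y_iY_j^T,R_i^TR_j\rangle$. Given any $A_{12},A_{13},A_{23}$, take

$$Y_1=[A_{12}\ \ A_{13}\ \ 0],\quad Y_2=[I\ \ 0\ \ A_{23}],\quad Y_3=[0\ \ I\ \ I].$$

Then $Y_iY_j^T=A_{ij}$ for $i<j$. So every linear cost occurs, and Theorem 1 applies. ■

*Weighted chordal synchronization* minimizes $\sum w_{ij}\|\hat R_{ij}-R_i^TR_j\|_F^2$, where $w_{ij}>0$ and $\hat R_{ij}\in SO(3)$. The corresponding affine cost is

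$$\sum_{(i,j)\in E}w_{ij}\big(6-2\langle\hat R_{ij},M_{ij}\rangle\big). \tag{14}$$

Such costs have only four parameters per edge, so Theorem 1 does not apply to them directly.

*Theorem 2:* Let $G$ be the complete graph on $n\ge5$ vertices. No relaxation of $\mathcal{R}_{G,3}$ is exact on all costs (14).

*Proof:* Let $S$ be a relaxation, and let $\mathcal{A}$ be the affine subspace defined by

$$\begin{gathered}M_{23}=M_{45}=I,\qquad M_{12}=M_{13},\qquad M_{14}=M_{15},\\M_{24}=M_{25}=M_{34}=M_{35}.\end{gathered}$$

Put $\pi=12-2\operatorname{tr}M_{23}-2\operatorname{tr}M_{45}$ and $\rho(M)=(M_{12},M_{24},M_{14})$. Then $\pi\ge0$ on $\mathcal{R}_{G,3}$. Its zero set there is $\mathcal{R}_{G,3}\cap\mathcal{A}$, which $\rho$ maps onto $\mathcal{T}$. Apply Proposition 2 to $\rho(S\cap\mathcal{A})$ to obtain $f$ of the form (13).

By (3), each of the seven nonconstant terms of (13) is, up to an additive constant, a single term of (14) with nonnegative weight. Place the terms in $p$ on the edges $12,13$, those in $u$ on $24,25,34$, and those in $v$ on $14,15$. After adding a constant, the resulting cost $g$ agrees with $f\circ\rho$ on $\mathcal{A}$.

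By Lemma 2, $S$ is not exact on $g+\lambda\pi$ for large $\lambda$. Up to a constant, this cost has the form (14) with nonnegative weights and $\hat R_{23}=\hat R_{45}=I$. Since failure is an open condition, the zero weights can be made positive. ■

## V. JOINT ATTITUDE AND ANGULAR VELOCITY ESTIMATION

### A. Psiaki's second problem

Consider a torque-free rigid body with known inertia matrix $J\succ0$, initial attitude $R$, and initial angular velocity $\omega$. Its attitude at time $t$ is $\Phi_t(\omega)R$, where

$$J\dot\omega(t)=(J\omega(t))\times\omega(t),\qquad\dot\Phi_t=-[\omega(t)]_\times\Phi_t, \tag{15}$$

with $\omega(0)=\omega$ and $\Phi_0=I$. The map $\Phi_t$ is real analytic on $\mathbb{R}^3$ and satisfies $\Phi_t(\omega)=\Phi_1(t\omega)$. Also, $\Phi_1$ is a local diffeomorphism at the origin.

Suppose $\omega$ is known to lie in a compact set $\Omega$, and vector measurements are taken at times $0,1,\dots,T$. Under the noise model of [3, Section III], maximum likelihood estimation amounts to maximizing $\sum_t\langle A_t,\Phi_t(\omega)R\rangle$. Each $A_t$ is a nonnegative combination of outer products of measured and reference directions. By the singular value decomposition, three measurements per time suffice to produce any $A_t$. The problem is therefore linear optimization over

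$$\mathcal{X}_{J,\Omega,T}=\{(R,\Phi_1(\omega)R,\dots,\Phi_T(\omega)R):R\in SO(3),\ \omega\in\Omega\}.$$

We assume that $\Omega$ has nonempty interior. Exactness fails for different reasons according to whether $J$ is a multiple of the identity.

### B. Spherical inertia

In this case the body spins at a constant rate about an unknown fixed axis.

*Proposition 3:* If $J$ is a multiple of $I$, then $\mathcal{X}_{J,\Omega,2}$ has no exact relaxation.

*Proof:* Here $\Phi_2=\Phi_1^2$. If the attitudes at times $0$ and $1$ are $R(u)$ and $R(p)$, then the attitude at time $2$ is $R(p\bar up)$. We have

$$p\bar up=H(p)u,\qquad H(p)=2pp^T-I.$$

So, after swapping the first two entries, $\mathcal{X}_{J,\Omega,2}\subseteq\iota_H(\mathcal{Q}^2)$. By analyticity, $\Phi_1$ has rank three somewhere in the interior of $\Omega$. Hence $\mathcal{X}_{J,\Omega,2}$ contains $\iota_H(\mathcal{O})$ for some nonempty open set $\mathcal{O}$. By Proposition 1, it suffices to show that every $(p_0,u_0)$ with $p_0^Tu_0\notin\{0,\pm1\}$ is admissible.

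Choose an orthonormal basis $u_1,u_2,u_3$ of $u_0^\perp$ with $p_0=\cos\theta\,u_0+\sin\theta\,u_3$. Then $\sin\theta\cos\theta\ne0$. For $\xi\perp p_0$,

$$H(p_0)^TdH_{p_0}(\xi)=2(p_0\xi^T-\xi p_0^T).$$

Take

$$p_1=\frac{-u_1}{2\cos\theta},\qquad p_2=\frac{-u_2}{2\cos\theta},\qquad p_3=\frac{\sin\theta\,u_0-\cos\theta\,u_3}{2}.$$

Then (5) holds with $K(x)=\tan\theta\,(xe_3^T-e_3x^T)$. For $D=\gamma(e_1e_2^T+e_2e_1^T)$ we obtain

$$2(Dy)^TK(Uy)y=2\tan\theta\;y_3\,(Dy)^TUy=10\gamma\tan\theta\;y_1y_2y_3.$$

Choosing $\gamma=53/(10\tan\theta)$ gives (6). ■

### C. Non-spherical inertia

Choose principal axes so that $J=\operatorname{diag}(J_1,J_2,J_3)$ with $J_1\le J_3\le J_2$. Put

$$\alpha=1-J_3/J_2\ge0,\qquad\beta=J_3/J_1-1\ge0,\qquad\nu=\sqrt{\alpha\beta},$$

and define

$$W(t)=2-2\cos t\,\cosh\nu t-(\alpha-\beta)\sin t\,\frac{\sinh\nu t}{\nu}.$$

The last quotient is read as $t$ when $\nu=0$.

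*Lemma 6:* With respect to the invariant volume form on $SO(3)$, the Jacobian determinant of $\Phi_t$ at $\omega=e_3$ is $C\,tW(t)$, where $C\ne0$ does not depend on $t$.

*Proof:* See the appendix. ■

*Proposition 4:* If $J$ is not a multiple of $I$, then $\operatorname{conv}\mathcal{X}_{J,\Omega,2}$ is not semialgebraic. In particular, $\mathcal{X}_{J,\Omega,2}$ has no exact relaxation.

*Proof:* Suppose the convex hull is semialgebraic. The set $\mathcal{X}_{J,\Omega,2}$ is compact and lies on a sphere. It is therefore the set of extreme points of its hull, and so is semialgebraic too.

Setting $R=I$ shows that $\{(\Phi_1(\omega),\Phi_2(\omega)):\omega\in\Omega\}$ is semialgebraic. As a smooth image of a subset of $\mathbb{R}^3$, it has dimension at most three, and hence so does its Zariski closure $Z$. By analyticity, $Z$ contains $(\Phi_1(\omega),\Phi_2(\omega))$ for every $\omega\in\mathbb{R}^3$.

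Let $\Psi=\Phi_2\circ\Phi_1^{-1}$, using the local inverse of $\Phi_1$ that sends $I$ to $0$. The graph of $\Psi$ lies in $Z$. So each entry of $\Psi$ is analytic and satisfies a nontrivial polynomial relation with the three Cayley coordinates of its argument. It follows that $\Psi$ is semialgebraic near $I$ [12, Section 8.1], and so is its Jacobian determinant.

For small $s>0$ and $\omega$ near $e_3$, we have $\Psi(\Phi_s(\omega))=\Phi_{2s}(\omega)$. By Lemma 6, the Jacobian determinant of $\Psi$ at $\exp(-s[e_3]_\times)$ is $2W(2s)/W(s)$. Hence there is a nonzero polynomial $F$ with

$$F\big(\cos s,\ W(2s)/W(s)\big)=0$$

for small $s>0$. By analytic continuation, this holds for all real $s$ with $W(s)\ne0$.

For all but finitely many $s_0\in(0,\pi/2)$, the polynomial $F(\cos s_0,\cdot)$ is nonzero. For such $s_0$, the ratio $W(2s)/W(s)$ takes only finitely many values along $s=s_0+2\pi j$, $j\in\mathbb{N}$. We show that this is impossible.

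If $\nu>0$, then as $s\to\infty$,

$$W(s)=-e^{\nu s}\chi(s)+O(1),\qquad\chi(s)=\cos s+\frac{\alpha-\beta}{2\nu}\sin s.$$

We may choose $s_0$ so that also $\chi(s_0)\chi(2s_0)\ne0$. The ratio is then unbounded along the progression.

If $\nu=0$, then $\alpha\ne\beta$, because $J$ is not a multiple of $I$. Along the progression the ratio equals

$$\frac{2-2\cos2s_0-2(\alpha-\beta)\,s\sin2s_0}{2-2\cos s_0-(\alpha-\beta)\,s\sin s_0}.$$

This fractional linear function of $s$ is constant only if $\tan s_0=2\tan(s_0/2)$, which is false on $(0,\pi/2)$. It therefore takes infinitely many values along the progression.

Both cases give a contradiction. The last assertion follows because the closure of a spectrahedral shadow is semialgebraic. ■

An exact relaxation for some $T\ge2$ would project to an exact relaxation for $T=2$. Propositions 3 and 4 thus give the main result of this section.

*Theorem 3:* Let $J\succ0$, let $\Omega\subset\mathbb{R}^3$ be compact with nonempty interior, and let $T\ge2$. Then $\mathcal{X}_{J,\Omega,T}$ has no exact semidefinite relaxation.

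The condition $T\ge2$ cannot be weakened. The curves $t\mapsto\Phi_t(\omega)$ are the geodesics through $I$ of an invariant metric on $SO(3)$, so $\Phi_1(\Omega)=SO(3)$ when $\Omega$ is a large ball about the origin. In that case $\mathcal{X}_{J,\Omega,1}=SO(3)^2$, whose convex hull is a spectrahedron [2].

## VI. CONCLUSION

For $d\ge3$, the $SO(d)$-based relaxation of [3] is exact on every graph for which any semidefinite relaxation is exact. Likewise, the exact reformulation of Psiaki's first problem has no counterpart for his second, under the hypotheses of Theorem 3. These are statements about exactness for all data, and they are compatible with the good behavior of relaxations at low noise.

We have not classified the graphs that admit an exact relaxation when $d=2$. Nor do our arguments settle weighted chordal synchronization on four vertices, or the filtering problem of [3] when its transition costs are restricted to multiples of the trace.

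## APPENDIX

### A. Proof of Lemma 1

Write $S$ as in (1), and restrict $(z,w)$ to the affine hull of $\{L\succeq0\}$. The kernel of $L$ at a relative interior point is contained in the kernel of $L$ at every point of this affine hull. After compressing $L$ to the orthogonal complement of that kernel, we may assume that the inequality $L\succeq0$ is strictly feasible.

If an affine function $f$ is nonnegative on $S$, semidefinite duality gives $Y\succeq0$ and $\gamma\ge0$ such that

$$f(z)=\langle Y,L(z,w)\rangle+\gamma$$

on the affine hull.

Choose a semialgebraic map $w$ on $\mathcal{O}$ such that $(\iota(\xi),w(\xi))$ is feasible for every $\xi$, and put $B(\xi)=L(\iota(\xi),w(\xi))^{1/2}$. The map $B$ is semialgebraic, so it is smooth on a dense open set $\mathcal{O}'\subseteq\mathcal{O}$. It does not depend on $f$, and

$$f(\iota(\xi))=\|Y^{1/2}B(\xi)\|_F^2+\gamma.$$

Take $\mathcal{V}$ to be the span of $1$ and the entries of $B$, and take $m$ to be one more than the number of those entries. ■

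### B. Proof of Lemma 6

For $\omega=e_3$, the solution of (15) is $\omega(t)=e_3$ and $\Phi_t=\exp(-t[e_3]_\times)$. Perturb the initial angular velocity. Let $m(t)$ be the first variation of $J\omega(t)$, and write the first variation of $\Phi_t$ as $-[\zeta(t)]_\times\Phi_t$. Up to a nonzero constant, the required Jacobian is the determinant of the linear map $m(0)\mapsto\zeta(t)$.

Linearizing (15) gives

$$\dot m_1=\alpha m_2,\qquad\dot m_2=\beta m_1,\qquad\dot m_3=0,\qquad\dot\zeta=J^{-1}m-e_3\times\zeta,$$

with $\zeta(0)=0$. In particular $\zeta_3(t)=t\,m_3(0)/J_3$.

Conservation of angular momentum reads $J\omega(t)=\Phi_tJ\omega(0)$. Its first variation is

$$m(t)=J_3\,e_3\times\zeta(t)+\Phi_tm(0).$$

Let a prime denote the first two coordinates of a vector, and put

$$N=\begin{bmatrix}0&\alpha\\\beta&0\end{bmatrix},\qquad\Sigma=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Then

$$J_3\Sigma\,\zeta'(t)=(e^{tN}-e^{-t\Sigma})\,m'(0).$$

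So the determinant of $m(0)\mapsto\zeta(t)$ is $J_3^{-3}\,t\det(e^{tN}-e^{-t\Sigma})$. Both exponentials have determinant one, and hence

$$\det(e^{tN}-e^{-t\Sigma})=2-\operatorname{tr}(e^{tN}e^{t\Sigma}).$$

Finally, $e^{tN}=\cosh(\nu t)I+\nu^{-1}\sinh(\nu t)N$ and $\operatorname{tr}(N\Sigma)=\alpha-\beta$. The right side therefore equals $W(t)$. ■
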